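\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,scale={0.74,0.78}]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Cooperation without a cooperative equilibrium\\ among patient Q-learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sustained cooperation between Q-learners with memory is usually explained by the stability of a reward-punishment equilibrium. We prove that no such equilibrium is needed. Two independent $\eps$-greedy Q-learners with constant learning and exploration rates play the repeated prisoner's dilemma. They condition on a record of the previous round that is corrupted with a small probability $\rho$. We consider an open set of games in which win-stay, lose-shift is not an equilibrium for any discount factor and the Q-value gap protecting mutual defection is close to its largest possible value. For every learning rate there is such a set on which sufficiently patient learners who explore rarely cooperate in a fraction $1-O(\rho)$ of all periods, almost surely and from every initial condition. Patience turns the common level of a learner's Q-values into an aspiration. A learner whose aspiration is exceeded becomes committed to her current strategy, and commitment to tit-for-tat keeps both aspirations near the cooperative payoff.

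\medskip\noindent
{\it Algorithmic Collusion, Q-Learning, Prisoner's Dilemma, Occupation Times, Imperfect Monitoring}
\end{abstract}

\section{Introduction}

Q-learning algorithms can learn to charge supra-competitive prices \citep{calvano2020}. If they keep learning and exploring, they never settle on one strategy profile, and the harm they cause depends on the share of time for which they cooperate. \citet{meylahn2026} put this share at the centre of the analysis. For the prisoner's dilemma with one-period memory, they propose that it is governed by the relative stability of two equilibria, all-defect (AD) and win-stay, lose-shift (WSLS). Measuring stability by the smallest gap between optimal Q-values, they obtain a boundary that agrees well with simulations for discount factors up to $0.85$.

Two of their observations suggest that something else is also at work. The fit deteriorates as the discount factor grows, and profiles that are not equilibria, such as all-cooperate (AC), take a noticeable share of time when the temptation to defect is small. Does long-run cooperation require a stable cooperative equilibrium at all? If it did, one could rule out algorithmic collusion in a market by checking incentive constraints.

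We show that it does not. We keep the algorithm and the observable of \citet{meylahn2026}, and add an arbitrarily small probability $\rho$ that the record of the last round is corrupted. We take games in which the gain from defecting exceeds the loss from one round of punishment, and in which being exploited is very costly. In these games WSLS is never an equilibrium, no other $\eps$-greedy equilibrium comes close to full cooperation, and the boundary predicts defection for every discount factor. We prove that patient learners nevertheless cooperate in all but a fraction $O(\rho)$ of periods. The result concerns the actual stochastic process, with real-valued Q-tables, arbitrary initial conditions and a fixed learning rate.

The mechanism has two parts. First, when the discount factor is near one, all Q-values of a player stay near a common level that moves slowly. If she earns more than this level, the values of her greedy actions rise and those of the other actions lag behind. Her gaps then grow to order $1/\eps$ times their equilibrium size, whether or not she is playing a best response. Second, a player whose level has fallen below the cooperative payoff can become committed in this way to tit-for-tat (TFT). Her opponent then learns to cooperate, and her level recovers. The main work is to show that no other pattern of play can postpone the recovery for long.

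The theorem is asymptotic. It does not cover $\rho=0$, and it concerns payoffs and discount factors outside the simulated range of \citet{meylahn2026}. It therefore limits equilibrium stability as a general explanation without contradicting their numerical findings.

\section{Related Literature}

\paragraph{Long-run behaviour without memory.}
For a fixed discount factor and vanishing exploration, finite-precision memoryless $\eps$-greedy learners select the competitive outcome \citep{dolgopolov2024,xu2026}. \citet{banchio2022} find cooperation without punishment in a fluid approximation, and trace it to the slow updating of rarely played actions. The same slow updating produces the large gaps in our analysis.

\paragraph{Learners with one-period memory.}
The equilibria of the noiseless model are AD, grim trigger and WSLS \citep{usui2021,meylahn2022}. \citet{bertrand2025} prove convergence to WSLS under self-play and optimistic initialisation. The closest rigorous result is that of \citet{liu2026}, who show that finite-precision learners cooperate with positive limiting frequency as exploration vanishes. Their conditions make WSLS an equilibrium and bound the cost of being exploited. We work where both conditions fail, and obtain a frequency close to one. We use their observation that the smaller Q-value at a state cannot rise under greedy play. \citet{calvano2021} study imperfect monitoring by simulation.

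\paragraph{Aspirations and commitment.}
\citet{karandikar1998} prove that a satisficing rule with slowly moving aspirations leads to cooperation. Its resemblance to memoryless Q-learning is noted by \citet{banchio2022} and \citet{compte2023}. That a Q-learner learns to cooperate with a fixed TFT opponent was observed by \citet{sandholm1996}. Here the commitment to TFT is produced by Q-learning itself. The last step of our proof compares the cost of entering a set with the cost of leaving it, in the spirit of \citet{ellison2000}.

\section{Model}

Players $i\in\{1,2\}$ repeatedly choose between $C$ and $D$. The action pairs $CC$, $CD$, $DC$, $DD$ give rewards $(r^1,r^2)$ equal to $(R,R)$, $(S,T)$, $(T,S)$, $(P,P)$, where $T>R>P>S$. The dynamics are invariant under positive affine changes of payoffs, so we may take $T=1$ and $S=0$.

The state $s_t\in\mathcal S=\{CC,CD,DC,DD\}$ is a public record of the previous round. With probability $1-\rho$, the state $s_{t+1}$ is the action pair played at time $t$. With probability $\rho$ a \emph{glitch} occurs, and $s_{t+1}$ is drawn uniformly from $\mathcal S$. Rewards always depend on the actions actually played.

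Player $i$ has a table $Q^i_t\in[S,T]^{\mathcal S\times\{C,D\}}$. Her \emph{strategy} $\pi_i$ assigns to each state the action with the larger Q-value, with ties broken by a fixed rule. She plays $\pi_i(s_t)$ with probability $1-\eps/2$. Otherwise she plays the other action, and we say that she \emph{explores}. All explorations and glitches are independent. Only the entry just used is updated:
\begin{equation}
Q^i_{t+1}(s_t,a^i_t)=(1-\alpha)Q^i_t(s_t,a^i_t)+\alpha\Big[(1-\delta)r^i_t+\delta\max_aQ^i_t(s_{t+1},a)\Big],
\end{equation}
with $\alpha,\delta\in(0,1)$. For $\rho=0$ this is the model of \citet{meylahn2026}. We write $O_n(CC)$ for the fraction of the first $n$ periods in which both players cooperate.

\paragraph{Strategy classes.}
A profile $\pi=(\pi_1,\pi_2)$ is a map from $\mathcal S$ to itself. It is \emph{cooperative} if its only cycle is the fixed point $CC$. A strategy is \emph{blocking} if it defects after $CC$, or if it always defects after its own defection. A profile that contains a blocking strategy is not cooperative. Six strategies are non-blocking. They include AC, WSLS and TFT, which copies the opponent's recorded action.

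\section{Theoretical Analysis}

\begin{theorem}[Almost Full Cooperation]\label{thm:main}
For every $\alpha\in(0,1)$ there are $\kappa>0$ and a finite set $\mathcal E\subset\mathbb R$ with the following property. Suppose that
\begin{equation}\label{eq:region}
R-P<T-R\le\kappa\,(T-S),\qquad \frac{T-R}{R-P}\notin\mathcal E .
\end{equation}
Then there are $C,\rho_0>0$, and for each $\rho\in(0,\rho_0)$ an $\eps_0>0$, such that whenever $0<\eps<\eps_0$ and $0<1-\delta\le\exp(-\log^2(1/\eps))$,
\[
\liminf_{n\to\infty}O_n(CC)\ \ge\ 1-C\rho\qquad\text{almost surely,}
\]
for every initial state and all initial Q-tables.
\end{theorem}

Thus for generic $T>R>P$ with $T+P>2R$, the conclusion holds for all sufficiently low $S$. We do not assume that the stationary distribution is unique.

Appendix~\ref{app:proof} contains the proof, which runs as follows. Call the largest Q-value of a player her level. We identify \emph{locks}: configurations in which the lower level rises steadily and which survive for longer than any power of $1/\eps$. When the lower level is slightly below $R$, locks are much easier to reach than to break. For example, a committed blocking strategy loses its gaps, because exploiting a learner does not pay. Any other committed strategy except TFT can be exploited by AD, which is itself blocking. Once both players have lost their gaps, a few explorations start a lock. The remaining phases are ones in which the lower level rises anyway. It follows that the levels are trapped within $O(\rho)$ of $R$. A balance of temporal-difference errors then shows that play is almost always $CC$.

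The next result, proved in Appendix~\ref{app:eq}, shows that no equilibrium available to the learners explains this outcome.

\begin{proposition}[No Cooperative Equilibrium]\label{prop:eq}
Let $T+P>2R$. For small $\rho$, and then for small $\eps$ and $1-\delta$, every Nash equilibrium in $\eps$-greedy memory-one strategies plays $CC$ with long-run frequency below $4/5$.
\end{proposition}

\citet{meylahn2026} predict that cooperation dominates when $\delta$ exceeds
\[
\delta^c=\frac{2(T+P-R-S)}{(1-\eps)[2(R-P)+\eps(P+S-R-T)]}.
\]
Under \eqref{eq:region} we have $\delta^c>1$ for small $\eps$. Moreover, lowering $S$ widens the equilibrium gap of AD, which is about $P-S$, and yet it is lowering $S$ that brings a game within the scope of Theorem~\ref{thm:main}.

\section{Conclusion}

Patient Q-learners with one-period memory can cooperate almost all of the time in games where their strategy space contains no equilibrium that does so. The gaps that govern their behaviour are created by learning and are much larger than the gaps of any equilibrium. Checking incentive constraints is therefore not enough to exclude long-run cooperation.

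Three questions remain open. With $\rho=0$, the Q-values of rarely visited states become stale, and our estimates fail. When $T+P<2R$, commitments to WSLS need a separate analysis. Finally, the time scales in the proof are very long, and we do not know how much of the effect is visible at moderate parameters.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Notation and elementary facts}

Put $\beta=1-\alpha$, $h=1-\delta$, $\tau=1-R$ and $p=R-P$, so that $p<\tau\le\kappa$. Let
\[
A=72/\beta^2,\qquad M=4A,\qquad \mu=\beta/(16M),\qquad \theta_0=C_0\rho .
\]
We take $\kappa$ small and $C_0$ large in terms of $\alpha$, and then $\rho_0$ small in terms of $\alpha$ and the payoffs. Unless stated otherwise, positive constants $c,C$ and those in $O(\cdot)$ may depend on $\alpha$, the payoffs and $\rho$. Limits refer to $\eps\to0$ and are uniform in $\delta$ and the tables. We use the scales
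\[
\Lambda=\log(1/\eps),\qquad b=\Lambda^2,\qquad \lambda=e^{\Lambda^{0.1}},\qquad H=e^{\Lambda^{1.8}/2},
\]
and round numbers of periods to integers. For every fixed $C$ we have $b^C\ll\lambda$, $\lambda^C\ll1/\eps$, $\eps^{-C}\ll H$ and $H^C\ll1/h$. The letters $j,k$ denote the two players in either order.

Rescale the tables by $q_i=Q^i/(\alpha h)$. Let $V_i(s)$ be the larger entry at $s$, and call the smaller entry $f_i(s)$ the \emph{floor}. On a transition $s\to s'$ the update is
\begin{equation}\label{eq:update}
q_i(s,a)\leftarrow\beta q_i(s,a)+\alpha V_i(s')+w_i,\qquad w_i=r^i-\max_{a'}Q^i(s',a')\in[-1,1].
\end{equation}
We track four quantities:
\begin{align*}
&\text{height } V_i=\max_sV_i(s), &&\text{spread } d_i=V_i-\min_sV_i(s),\\
&\text{smallest gap } E_i=\min_s\,[V_i(s)-f_i(s)], &&\text{span } Z_i=V_i-\min_sf_i(s).
\end{align*}
Write $Z=\max(Z_1,Z_2)$. An interval of periods is \emph{free} if nobody explores in it. A player \emph{switches} when her strategy changes, and is \emph{steady} on an interval without such a change. A free interval is \emph{pure} if both players are steady. The symbol $\Delta$ denotes change over an interval.

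The following facts come from \eqref{eq:update}.
\begin{itemize}
\item[(E1)] In one period $V_i$ rises by at most $1$, while $\min_sV_i(s)$ and $\min_sf_i(s)$ fall by at most $1$.
\item[(E2)] Suppose $d_i\le b$ and $i$ does not explore. Her floors do not rise. A floor changes only at a switch, and its new value is at least $V_i-b-1$. Hence $E_i\le b+1$ just after a switch, and $E_i\ge y-b$ after $V_i$ has risen by $y$. The distance between her highest and lowest floors stays below the larger of its initial value and $b+1$.
\item[(E3)] Suppose that on an interval $d_i\le d$, the height $V_i$ rises by at most $y$ over each subinterval, and $i$ explores at least $n\ge0$ times at every state. Then
\[
Z_i(\text{end})\le\beta^nZ_i(\text{start})+y+d+1/\alpha .
\]
\end{itemize}
For (E3), all $V_i(s)$ stay above $m=V_i(\text{end})-y-d$. An update multiplies the deficit $(m-1/\alpha-q_i(s,a))^+$ by at most $\beta$. An entry with positive deficit is not greedy, so every exploration at $s$ updates it.

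A \emph{block} is an interval of $H$ periods. The \emph{level} $L_i$ is the largest entry of $Q^i$ at its start, and $\theta_i=R-L_i$. If the block starts with $Z\le H^2$, replacing $w_i$ by $r^i-L_i$ causes a total error of $O(hH^3)=o(1)$. We make this replacement from now on.

\begin{lemma}[Accounting]\label{lem:account}
Consider a free interval with $d_i\le b$, and let $F_i\ge0$ be the total fall of the floors of $i$. There are weights $\gamma\in[\beta,1]$ such that the sum $\Sigma_i=\sum\gamma w_i$ over the interval satisfies
\begin{equation}\label{eq:account}
(4-\alpha)\Delta V_i=\Sigma_i+F_i+O(b).
\end{equation}
If $i$ is steady, then $F_i=0$ and $\gamma=1-\alpha\mathbf 1_{\{s'=s\}}$. If $V_i$ is never more than $y$ below its initial value, then
\begin{equation}\label{eq:drawdown}
\Sigma_i\ge-8y-O(b).
\end{equation}
In all cases
\begin{equation}\label{eq:upper}
\Delta V_i\le\sum u(w_i)+O(b),\qquad u(w)=w^+/3-\beta w^-/8 .
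\end{equation}
\end{lemma}

\begin{proof}
In one period, $\sum_{s,a}q_i(s,a)-\alpha V_i(s_t)$ changes by $w_i$ minus $\alpha$ times the change in $V_i(s')$. The latter change is zero if $s'\ne s$. If $s'=s$, it lies between $0$ and $w_i$, and it equals $w_i$ in the absence of a switch. This gives \eqref{eq:account}. By (E2), $F_i\le4y+O(b)$, which gives \eqref{eq:drawdown}. For \eqref{eq:upper}, split the interval where $V_i$ is least. On the first part $(8-\alpha)\Delta V_i\le\Sigma_i+O(b)$, and on the second part $F_i=O(b)$.
\end{proof}

For a fixed profile $\pi$ played without exploration, the state is a finite Markov chain with positive transition probabilities. Let $v_i=v_i(\pi)$ be the stationary mean of $(1-\alpha\mathbf 1_{\{s'=s\}})(r^i-L_i)/(4-\alpha)$. We say that $k$ \emph{exploits} if the current profile is not cooperative and $v_k>0$.

\begin{lemma}[Drifts]\label{lem:drift}
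If $\pi$ is cooperative and $\theta_i\ge\theta_0/(16A)$, then $v_i\ge c$. If $\pi$ is not cooperative and $|\theta_1|,|\theta_2|\le\theta_0$, then:
\begin{itemize}
\item[(a)] $|v_1|,|v_2|\ge c$. If $k$ exploits, then $k$ alone defects at some state, and $v_j\le-c$.
\item[(b)] If either player uses TFT, both drifts are negative.
\item[(c)] Player $k$ exploits if $\pi_j=\mathrm{AC}$. She also exploits if $\pi_k=\mathrm{AD}$ and $\pi_j$ is non-blocking and different from TFT.
\end{itemize}
\end{lemma}

\begin{proof}
A cooperative profile plays $CC$ except within three periods of a glitch. So $(4-\alpha)v_i\ge\beta\theta_i-3\rho$, which proves the first claim.

As $\rho\to0$, the stationary law concentrates on the cycles of $\pi$. A cycle that attracts $n$ of the four states gets mass $n/4$, shared equally. Therefore $(4-\alpha)v_k\to a_1\tau-a_2p-a_3R$. Here $a_1,a_2,a_3\in\{0\}\cup[\beta/4,1]$ are the weighted frequencies of the rewards $T,P,S$. They depend only on $\alpha$ and $\pi$, and they are not all zero. If $a_3>0$, the limit is negative since $\kappa$ is small. Otherwise it is nonzero, provided $\mathcal E$ contains the finitely many ratios $a_2/a_1$ with $a_1>0$. A positive limit needs $a_1>0$, and then the opponent has $a_3>0$. This proves (a).

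When one player uses TFT, a cycle contains $CD$ if and only if it contains $DC$. This gives (b). Against AC only the rewards $R$ and $T$ occur. Finally let $\pi_k=\mathrm{AD}$. If $j$ cooperates after $DD$, then $k$ either always gets $T$ or alternates between $T$ and $P$. If not, $j$ cooperates at the other three states, and the limit is $\beta(3\tau-p)/4$. Since $\tau>p$, (c) follows.
\end{proof}

\subsection{Regular blocks}

Explorations are \emph{$J$-sparse} if every interval of length $e^{-J}/\eps$ contains at most $J$ periods with an exploration. A given interval violates this with probability at most $e^{-J^2}$. For $J\to\infty$, sparsity therefore holds over $e^{J^2/2}$ periods with probability $1-o(1)$.

\begin{lemma}\label{lem:regular}
With probability $1-o(1)$, a block ends with $Z\le Z(\mathrm{start})/4+\eps^{-2}$. If it starts with $Z\le H^2$, then with probability $1-o(1)$ it is \emph{regular}. This means that after a burn-in of $\eps^{-2}$ periods we have $Z\le\Lambda^3/\eps$, and the following hold on all intervals, with $t$ denoting the length.
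\begin{itemize}
\item[(G1)] $d_1,d_2\le b$.
\item[(G2)] There are at most $2\rho t+b$ glitches. For at least $t/5-b$ periods, the latest glitch lies in the interval and drew $DD$.
\item[(G3)] On a pure interval, $|\Delta V_i-v_it|\le\sqrt{bt}+Cb$.
\item[(G4)] Every interval of length $\Lambda^2/\eps$ has at most $\Lambda^3$ explorations, including one by each player at each state. Explorations are $\Lambda^{0.9}$-sparse.
\item[(G5)] Let $|\theta_k|\le\theta_0$. On a free interval where $j$ is steady and $\pi_j\ne\mathrm{AC}$, player $k$ switches at most $b^C(F_k+1)+t/b^2$ times.
\end{itemize}
We may also require the spreads to end below $b/2$. If they start below $b/2$, then (G1)--(G5) need no burn-in. Over $\lambda$ periods, (G1)--(G3) hold with probability $1-o(1)$ with $b'=\Lambda^{0.15}$ in place of $b$, for any player whose spread starts below $b'/2$.
\end{lemma}

\begin{proof}
Let $s^*$ maximise $V_i(s)$, and let $s_1,s_2,s_3$ be the other states. Call six free periods a \emph{contraction} if glitches draw $s_1,s^*,s_2,s^*,s_3,s^*$. Apart from the terms $w_i$, the value $V_i(s^*)$ stays at least $\beta^3d_i$ above the initial minimum, and every other $V_i(s)$ ends at least $\alpha\beta^3d_i$ above it. So a contraction takes $d_i$ to at most $(1-\alpha\beta^3)d_i+12$. Each group of six periods is a contraction with conditional probability at least $c$, and otherwise adds at most $12$ to $d_i$. For any fixed $c'>0$, a given run of $c'b$ groups has no contraction with probability at most $e^{-cc'b}$. Since $H^2e^{-cb}\to0$ for every $c>0$, this proves the claims about spreads.

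Chernoff bounds give (G4) and the glitch count. The rest of (G2), and (G3) through \eqref{eq:account}, concern additive functionals of finite Markov chains driven by the glitches. The label of the latest glitch is $DD$ with stationary probability $1/4$. By the Poisson equation and Azuma's inequality, each bound fails with probability at most $Ce^{-cb}$ for a given interval, profile and initial state. Now take a union bound. The same argument works over $\lambda$ periods with $b'$. The claims about $Z$ follow from the geometric decay of the spreads and repeated use of (E3), with $n=1$ and $y=\Lambda^2/\eps$.

For (G5), call a period \emph{calm} if $d_k\le m=C\log b$. Given (G1), a period is calm if the preceding $C'\log b$ groups contain a fixed proportion of contractions. For suitable constants this fails with conditional probability at most $b^{-3}$. Apply Chernoff bounds along each of $O(\log b)$ residue classes of times. With probability $1-o(1)$, every interval has at most $t/b^2+b^2$ periods that are not calm.

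After a calm switch at $s$, we have $f_k(s)\ge V_k-m-2$. Let $j$ defect at $s^\circ$. Suppose glitches next draw $s^\circ$ a total of $n$ times, then $s$, then $s^\circ$. Each loop at $s^\circ$ lowers the larger entry of $k$ by at least $p/2$, so $V_k(s^\circ)$ ends these loops at least $np/4-O(1)$ below the initial height. The last transition then puts an entry at $s$ at least $\alpha\beta np/4-O(1)$ below that height. For $n=Cm$, this lowers $f_k(s)$ by at least $1$, provided play stays free and $j$ steady.

Begin a trial of this sequence at each calm switch at which $\pi_j\ne\mathrm{AC}$ and no trial is running. A trial takes $O(\log b)$ periods and succeeds with conditional probability at least $b^{-C}$. With probability $1-o(1)$, any $b^{C+1}$ consecutive trials include a success. This proves (G5).
\end{proof}

Until Section~\ref{sec:rise}, pathwise statements refer to a regular block after its burn-in.

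\subsection{Play against a steady opponent}

\begin{lemma}\label{lem:steady}
Let $j$ be steady on a free interval of length $t$. In the bounds below, spans are evaluated at its start.
\begin{itemize}
\item[(a)] Let $|\theta_1|,|\theta_2|\le\theta_0$ and let $\pi_j$ be blocking. Then at least $t/5-O(b)$ periods are not $CC$, and
\[
\Delta V_j\le-ct+Z_k+O(b),\qquad \Delta V_k\le\tfrac12(\Delta V_j)^-+Z_k+O(b).
\]
\item[(b)] Let $j=1$, $\pi_1=\mathrm{TFT}$, $\theta_1\ge\theta_0/8$ and $|\theta_2|\le\theta_1/A$. Then $\Delta V_1\ge ct-C(Z_2+b)$.
\item[(c)] Let $|\theta_1|,|\theta_2|\le\theta_0$. Suppose that $Z_k>\lambda$ throughout and that $k$ never exploits. Then at most $7\rho t+b^C(Z_k+1)$ periods are not $CC$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $j$ defects after $CC$, then $CC$ is repeated only through a glitch. Otherwise, after a glitch to $DD$, she defects until the next glitch. The first claim follows from (G2).

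Let $N_j$ and $N_k$ count the periods in which only $j$, or only $k$, defects. By \eqref{eq:update}, $\min_sq_k(s,D)$ falls only when $DD$ is played, and then by at most $2p$. So \eqref{eq:drawdown} applies to $k$ with $y=Z_k+2pN_{DD}$, and gives
\[
\beta N_j/2\le\theta_0t+2\tau N_k+16pN_{DD}+8Z_k+O(b).
\]
Also $\Sigma_j\le\theta_0t+2\tau N_j-\beta N_k/2-\beta pN_{DD}/2$. Write $2\tau N_j=3\tau N_j-\tau N_j$, and bound $3\tau N_j$ by the display. For small $\kappa$,
\[
\Sigma_j\le2\theta_0t-\tfrac\beta8N_k-\tfrac{\beta p}4(N_j+N_k+N_{DD})+Z_k+O(b).
\]
For small $\rho$, we get $(4-\alpha)\Delta V_j\le-G+Z_k+O(b)$, where $G=\beta N_k/8+\beta pt/40$. By \eqref{eq:upper}, $\Delta V_k\le(\theta_0t+2\tau N_k)/3+O(b)\le G/8+O(b)$. Both bounds follow.

(b) Let $\phi(CC)=0$, $\phi(DC)=1/\alpha$ and $\phi(CD)=\phi(DD)=2/\alpha$. Put $m=\min_s[q_2(s,C)+\phi(s)]$. An update of $(s,C)$ leaves
\[
q_2(s,C)+\phi(s)\ge m+\alpha(\phi(s)-\phi(s'))+w_2 .
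\]
Without a glitch, cooperating against TFT lowers $\phi$ by $1/\alpha$, unless $s=CC$, where $w_2=\theta_2$. So $m$ falls by at most $|\theta_2|t+3g$, where $g$ is the number of glitches. By \eqref{eq:drawdown},
\[
\beta(RN_{DC}+pN_{DD})-\tau N_{CD}\le9|\theta_2|t+24g+8Z_2+O(b).
\]
Under TFT, $N_{CD}\le N_{DC}+g+1$. Since $\tau\le\beta R/2$,
\[
RN_{CD}+pN_{DD}\le(18|\theta_2|t+50g)/\beta+C(Z_2+b).
\]
Now $\Sigma_1\ge\beta\theta_1t-RN_{CD}-pN_{DD}$. Use (G2), \eqref{eq:account} and the choices of $A$ and $C_0$.

(c) If $\pi_j=\mathrm{AC}$, all profiles that occur are cooperative, by Lemma~\ref{lem:drift}(c). Then $k$ cooperates after both outcomes that are possible against AC. So every period that is not $CC$ is the first one or follows a glitch.

Otherwise, no floor of $k$ falls below her initial lowest floor, since (E2) would then give $Z_k\le b+2$. Thus $F_k\le4Z_k$. By (G5), the interval splits into at most $b^C(Z_k+1)+t/b^2$ pure intervals. On a non-cooperative one, $v_k\le-c$, while $V_k$ cannot fall by more than $E_k+b$. By (G3) and (E2), its length is $O(Z_k+b)$ if it comes first, and $O(b)$ otherwise. A cooperative one with $g$ glitches has at most $3(g+1)$ periods that are not $CC$. Sum these bounds.
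\end{proof}

\subsection{Command phases and locks}

Assume $\theta_1\ge\theta_0/8$. We use four terms.
\begin{itemize}
\item The \emph{TFT case} holds if $\pi_1=\mathrm{TFT}$, $|\theta_2|\le\theta_1/A$ and $\theta_2\le\theta_0$.
\item Player 2 is \emph{settled} if the profile is cooperative, $v_2\ge\eps^{0.2}$ and $E_2\ge\eps^{-0.5}$.
\item A \emph{command phase} is an interval on which player 1 is steady with a non-blocking strategy and player 2 is not settled. Outside the TFT case, we also require that $|\theta_1|,|\theta_2|\le\theta_0$, that $Z_2>\lambda$, and that player 2 does not exploit.
\item The tables form a \emph{lock} if $E_1\ge\eps^{-0.9}$ and either player 2 is settled, or the TFT case holds and $Z_2\le\eps^{-0.85}$.
\end{itemize}
By Lemma~\ref{lem:steady}(b),(c) and \eqref{eq:account}, every free interval in a command phase satisfies
\begin{equation}\label{eq:command1}
\Delta V_1\ge ct-b^C(Z_2+1).
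\end{equation}
Moreover, in a command phase,
\begin{equation}\label{eq:command2}
\Delta V_2\le\eps^{-0.82}\quad\text{on every interval of length at most }\Lambda^2/\eps .
\end{equation}
To see this, split the interval into at most $\Lambda^3+1$ free ones. In each, $V_2$ rises by $O(b)$ up to the last switch, by (E2). If $v_2<2\eps^{0.2}$ on the remaining pure interval, (G3) bounds the rise there by $3\Lambda^2\eps^{-0.8}$. Otherwise that profile is cooperative. (In the TFT case, use Lemma~\ref{lem:drift}(b) and the fact that $v_2$ increases with $\theta_2$ and does not depend on $\theta_1$.) Since player 2 is not settled, (E2) then bounds the rise by $\eps^{-0.5}+b$.

\begin{lemma}[Persistence]\label{lem:lock}
(a) Suppose a command phase starts with $E_1\ge\eps^{-0.9}$ and $Z_2\le\eps^{-0.85}$. Let explorations be $J$-sparse, where $J\in\{\Lambda^{0.7},\Lambda^{0.9}\}$. Then $E_1\ge e^{-CJ}\min(E_1(\mathrm{start}),1/\eps)$ up to and including its end. In particular, it does not end with a switch of player 1.

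(b) After a lock, player 1 is steady for the rest of the block, and $\Delta V_1\ge ct-\eps^{-0.86}$ on every free interval. Once player 2 is settled, she is steady too.

(c) Suppose that at least $\eps^{-2}$ periods remain after the lock, and that the TFT case, or $v_2\ge c$ with player 2 settled, holds at the levels of this block and the next. Then the next block starts in a lock.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:command2}, (G4) and (E3), we have $Z_2\le2\eps^{-0.85}$ throughout. By \eqref{eq:command1}, a free interval of length $t$ therefore adds at least $ct-\eps^{-0.86}$ to $E_1$. A period with an exploration takes $E_1$ to at least $\beta E_1-O(b)$. During the first $\ell=e^{-J}/\eps$ periods, this gives $E_1\ge\beta^JE_1(\text{start})-O(J\eps^{-0.86})$. Later, the last $\ell$ periods contain a free interval of length at least $\ell/(2J+2)$, so
\[
E_1\ge c\beta^J\ell/J-O(J\eps^{-0.86})\ge e^{-CJ}/\eps .
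\]
Here we used $e^J=\eps^{-o(1)}$. A single period cannot close gaps of this size.

(b) In the TFT case, (a) applies with $J=\Lambda^{0.9}$ until player 2 is settled. From then on, (G3) shows that a pure interval adds at least $v_it/2-Cb/v_i$ to $E_i$. We have $v_1\ge c$ and $Cb/v_2\le\eps^{-0.21}$. So the argument of (a) keeps both players steady. After $\ell$ periods it gives $E_1\ge\eps^{-1+o(1)}$ and $E_2\ge\eps^{-0.8+o(1)}$.

(c) At the end of the block $E_1\ge\eps^{-1+o(1)}$. If player 2 became settled at least $\ell$ periods earlier and $v_2\ge2\eps^{0.2}$, she is settled at the new levels, which differ by $o(\eps)$. If she was never settled, or $v_2<2\eps^{0.2}$, then \eqref{eq:command2} held throughout, and (E3) gives $Z_2\le\eps^{-0.85}$. In the remaining case, $v_2\ge2\eps^{0.2}$ and she became settled within the last $\ell$ periods, at a time when $Z_2=O(\eps^{-0.82})$. If now $Z_2>\eps^{-0.85}$, then by (E3) her height has since risen by $\eps^{-0.85+o(1)}$ in a free interval. This leaves $E_2\ge\eps^{-0.85+o(1)}$, so she is settled.
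\end{proof}

\subsection{Steering the process}

A \emph{forced} period is one in which we prescribe both actions and the next state. Any such prescription is met with conditional probability at least $\rho\eps^2/16$. A \emph{plan} is an adapted rule that prescribes forced periods, prescribes periods without exploration, and imposes a bounded number of further events of conditional probability at least $1/2$. A plan with at most $n$ forced periods and $O(\Lambda^{1.1}/\eps)$ other periods is followed with probability at least
\begin{equation}\label{eq:plan}
\exp(-Cn\Lambda-C\Lambda^{1.1}).
\end{equation}
Plans are built from four moves. A player who is not mentioned plays greedily.

\paragraph{Shrink.}
Force $n=O(\Lambda)$ explorations of $i$ at each state. By (E3), $Z_i$ becomes at most $\beta^nZ_i+O(b)$. By \eqref{eq:update}, a gap $y$ of hers with $\beta^ny\gg b$ becomes $\beta^ny+O(b)$, with the same greedy action. The opponent's gaps change by $O(b)$. If we first force $O(\log Z_i)$ contractions, (E3) shows that $O(\log Z_i)$ forced periods reduce the span to $O(\log Z_i)$.

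\paragraph{Install.}
Let $\sigma$ be a strategy whose entries $x(s)=q_i(s,\sigma(s))$ are all within $y\ge2$ of $V_i$. Fix an action of the opponent at each state, such that $\sigma$ earns $w_i\ge c$ at some state $s^\circ$. Force these actions for $N\gg\log y$ periods. Let the states run through rounds that visit $s^\circ$ a large constant number of times in succession, and then each other state once. \emph{At the end, $\pi_i=\sigma$, $E_i\ge cN$ and $d_i=O(1)$.}

Indeed, the unplayed entries are constant. Let $m$ be the largest. The state preceding the one that holds $m$ has its entry pulled towards a value of at least $m$ in each round, and this passes backwards along the round. So every four rounds take $z=\max_s(m-x(s))^+$ to at most $(1-\alpha^4)z+O(1)$. After $O(\log y)$ periods, $x\ge m-O(1)$. From then on, $x$ dominates the linear recursion in which $V_i(s')$ is replaced by $x(s')$. A round of that recursion acts by a primitive stochastic matrix plus a bounded vector, so its spread decays geometrically to $O(1)$. As in Lemma~\ref{lem:account}, its sum $\sum_sx(s)-\alpha x(s_t)$ gains at least $1$ per round. Thus $x$ rises linearly. Once it exceeds $m$, it follows the linear recursion exactly.

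Unless stated otherwise, $N=\Lambda^{0.2}$ and $y=O(\lambda)$. We then require the next $\lambda$ periods to be free and to satisfy (G1)--(G3) with $b'\ll N$, which has probability $1-o(1)$. Suppose (G3) or Lemma~\ref{lem:steady}(b) gives $\Delta V_i\ge ct-O(b)$. The bound holds with $b'$ for $t\le\lambda$, and $ct\gg b$ afterwards. So the installed strategy survives and its gaps grow linearly.

\paragraph{Drain.}
Let $E_j\ge\lambda$. Suppose that $\Delta V_j\le-ct+O(Z)$ on each free interval while $j$ is steady. \emph{Then $O(1+\log(Z/E_j))$ forced periods and $O(Z)$ free periods lead to $Z_j=O(b)$, with $j$ steady until the end.}

Let $f^*$ be her highest floor. Shrink the gap at each state $s$ separately until $V_j-f_j(s)$ lies between $V_j-f^*$ and $(V_j-f^*)/\beta$, up to $O(b)$. Define $y_s$ by $\beta f_j(s)+\alpha y_s=f^*$. Then $y_s\in[f^*,V_j]$, up to $O(b)$. Now play freely. For each $s$, force one more exploration at $s$ as soon as $V_j\le\max(y_s,f^*+C'b)$, where $C'$ is large. The height moves by $O(b)$ per period, so this puts $f_j(s)$ within $O(b)$ of $f^*$ and leaves it below $V_j(s)$. Stop when all four explorations are done and $V_j\le f^*+C'b$.

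\paragraph{Enter command.}
Let $\pi_1$ be non-blocking and $E_1\ge\lambda^2$. Shrink $Z_2$ below $\min(E_1,1/\eps)/\lambda$. Play freely for $1/\eps$ periods. Then, for $\Lambda^{1.1}/\eps$ periods, require that player 1 does not explore and that player 2 explores at least $c\Lambda^{1.1}$ times at each state. Given the former, the latter has probability at least $1/2$. Stop early if the conditions for a command phase fail. \emph{Player 1 stays steady, and $Z/E_1$ grows by at most a constant factor. If there is no early stop, we end with $E_1\ge c/\eps$ and $Z_2\le\eps^{-0.85}$.}

Indeed, on the first free interval the error in \eqref{eq:command1} is $o(E_1)$. On the later ones the errors sum to $o(1/\eps)$, by \eqref{eq:command2}, (E3) and (G4). The final bound on $Z_2$ is (E3).

\medskip
For the next two lemmas and Proposition~\ref{prop:rise}, assume
\begin{equation}\label{eq:layer}
\theta_0/4\le\theta_1\le\theta_0,\qquad-\theta_1/A\le\theta_2\le\theta_0 .
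\end{equation}
Say that $j$ \emph{leads} if $Z\le e^{C\Lambda^{0.7}}E_j$. The tables are \emph{ripe} if one of the following holds.
\begin{itemize}
\item[(i)] Player 2 is settled and $E_1\ge\lambda$.
\item[(ii)] $Z\le e^{C\Lambda^{0.7}}$.
\item[(iii)] Player $j$ leads and $k$ exploits.
\item[(iv)] Player $j$ leads, $Z_k\le C\lambda$, and $(j,\pi_j)\ne(2,\mathrm{TFT})$.
\end{itemize}

\begin{lemma}\label{lem:ripe}
For any fixed constants in this definition, a plan with $O(\Lambda^{0.7})$ forced periods and $O(\Lambda^{1.1}/\eps)$ other periods leads from ripe tables to a lock.
\end{lemma}

\begin{proof}
We make a bounded number of reductions, each of which may enlarge the constants. By shrinking, we may assume $Z=O(1/\eps)$. If a leader has $E_j<\lambda^2$, then (ii) holds. So we may assume that leaders have $E_j\ge\lambda^2$.

\emph{Case (i).} By (G3), $1/\eps$ free periods give a lock.

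\emph{Case (iv), with $j=1$ and TFT.} If $\theta_2\le\theta_1/A$, enter command. This ends in a lock or in case (i). Otherwise install AC for player 2. Both drifts are positive, and $1/\eps$ free periods give a lock.

\emph{Case (ii).} Shrink both spans to $O(b)$. If $\theta_2>\theta_1/A$, install AC for both players at once and play freely for $1/\eps$ periods. Otherwise install TFT for player 1, forcing player 2 to cooperate. Before the free periods begin, reduce $Z_2$ to $O(\log b)$. This changes the gaps and spread of player 1 by $O(\log b)$. By Lemma~\ref{lem:steady}(b), $1/\eps$ free periods give $E_1\ge c/\eps$. Now enter command.

\emph{Case (iii).} Install the exploiting strategy of $k$ against the greedy actions of $j$. By Lemma~\ref{lem:drift}(a), $V_k$ then rises and $V_j$ falls linearly. Drain $j$, which takes at least $E_j-O(b)$ periods. Now $k$ leads and $Z_j=O(b)$. By Lemma~\ref{lem:drift}(b), $\pi_k\ne\mathrm{TFT}$. One of the next two cases applies, with the roles exchanged.

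\emph{Case (iv), with $\pi_j$ non-blocking and not TFT.} Install AD for $k$, which exploits by Lemma~\ref{lem:drift}(c), and drain $j$. Then drain $k$, using Lemma~\ref{lem:steady}(a). Against AD, $V_j$ does not rise in free periods, so $Z_j$ stays $O(b)$ by (E2). We reach case (ii).

\emph{Case (iv), with $\pi_j$ blocking.} Drain $j$, using Lemma~\ref{lem:steady}(a). By (E2), each player's floors are now within $O(\lambda)$ of each other, and this remains true in free play. If $E_k<\lambda^2$, we are in case (ii). Otherwise $k$ leads. She gained her gaps against a blocking strategy, so by (G3) she was exploiting. Hence $\pi_k\ne\mathrm{TFT}$. If $\pi_k$ is non-blocking, use the previous case.

If $\pi_k$ is blocking, play freely until $E_k\le2b$. By Lemma~\ref{lem:steady}(a), this takes $O(E_k)$ periods and leaves $j$ with gaps of at most $E_k/2+O(\lambda)$, where $E_k$ is the value before this step. Now $Z_k=O(\lambda)$, and the same alternatives apply with the roles exchanged. The gaps decrease geometrically. So after $O(Z)$ free periods in total, we reach case (ii) or the previous case.
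\end{proof}

\begin{lemma}\label{lem:any}
Starting at any time, after a wait of at most $\Lambda^4/\eps$ periods there is a plan with $O(\Lambda^{0.2})$ forced periods and $O(\Lambda^{1.1}/\eps)$ other periods that ends either in ripe tables or in a command phase with $E_1\ge c/\eps$ and $Z_2\le\eps^{-0.85}$.
\end{lemma}

\begin{proof}
Consider an interval of length $\Lambda^2/\eps$ that starts with $Z=z>\lambda^4$. If neither height rises by more than $\alpha z/4$ within it, (E3) and (G4) give $Z\le(1-\alpha/2)z$ at its end. Otherwise stop when such a rise is first completed. Up to then $Z\le2z$. One of at most $\Lambda^3+1$ free intervals contributes a rise of at least $z/\Lambda^4$, so by (E2) it ends with
\begin{equation}\label{eq:leader}
E_j\ge\max(\lambda^3,Z/\lambda).
\end{equation}
Thus within $O(\Lambda)$ such intervals we reach $Z\le\lambda^4$, which is ripe, or \eqref{eq:leader}. By shrinking, we may assume $Z\le1/\eps$, at the cost of a constant factor in \eqref{eq:leader}.

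If $j=1$ and $\pi_1$ is non-blocking, enter command. An early stop leaves ripe tables.

Otherwise put $E=E_j$, shrink $Z_k$ below $E/\lambda$, and play freely for $t=E/2$ periods. Player $j$ stays steady and leads. Stop if $k$ exploits or $Z_k\le\lambda$. The tables are then ripe, except when $j=2$, $\pi_2=\mathrm{TFT}$ and $Z_1\le\lambda$. In that case install AC for player 1 and play freely for $E/4$ periods, which gives $E_1\ge cE$.

If there is no stop, Lemma~\ref{lem:steady}(c) shows that at most $(7\rho+o(1))t$ periods are not $CC$. By Lemma~\ref{lem:steady}(a), $\pi_j$ is non-blocking, so $j=2$. Then \eqref{eq:account} and (E2) again give $E_1\ge cE$.

In both remaining cases, player 1 satisfies \eqref{eq:leader} up to a constant factor. Repeat the argument once with $j=1$.
\end{proof}

\subsection{The lower level rises}\label{sec:rise}

\begin{proposition}\label{prop:rise}
Suppose a block starts with $Z\le H^2$ and satisfies \eqref{eq:layer}. With probability $1-o(1)$, the height $V_1$ rises by at least $cH$ after the burn-in.
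\end{proposition}

\begin{proof}
Let $H'=e^{\Lambda^{1.4}/2}$. By \eqref{eq:plan}, the plans of Lemmas~\ref{lem:any} and~\ref{lem:ripe} are followed with probabilities at least $\xi=e^{-\Lambda^{1.3}}$ and $\xi'=e^{-\Lambda^{1.75}}$, respectively.

While at least $2H'$ periods remain, make successive \emph{attempts}. An attempt begins with Lemma~\ref{lem:any}. If this yields a command phase, we watch that phase for at most $H'$ periods, prescribing nothing. We abandon the attempt if $\Lambda^{0.7}$-sparsity fails, which has probability $o(1)$. If the phase ends while we watch it, the tables are ripe by Lemma~\ref{lem:lock}(a). From ripe tables we use the plan of Lemma~\ref{lem:ripe}. An attempt is also abandoned as soon as the process departs from a plan.

Give an attempt the score $1$ if it watches a command phase for the full $H'$ periods. Give it the score $1/\xi'$ if it completes the second plan, or if a violation of regularity is observed, and then make no further attempts. Other attempts score $0$. Each attempt has conditional expected score at least $\xi/2$. The total score is at most $H/H'+1/\xi'$. So the expected number of attempts is at most
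\[
\frac2\xi\Big(\frac H{H'}+\frac1{\xi'}\Big)=o(\eps^2H).
\]
Apart from watching, an attempt takes at most $\eps^{-2}$ periods. Hence, with probability $1-o(1)$, all but $o(H)$ periods lie in watched command phases or come after a lock. There $\Delta V_1\ge ct-\eps^{-0.86}$ on each free interval, and by (G4) there are $O(\eps\Lambda H)$ such intervals. By (E1) and (G1), the other periods lower $V_1$ by $o(H)$.
\end{proof}

\subsection{Occupation times}

Define
\[
W=\max\{\theta_1,\ \theta_2,\ -M(\theta_2+\mu\theta_1),\ -M(\theta_1+\mu\theta_2)\}.
\]
If $W\le\theta_0$, then $|\theta_1|,|\theta_2|\le\theta_0$. Put $\eta=\alpha hH$, so that a change of $H$ in a height is a change of $\eta$ in a level. We consider points with $W\ge\theta_0/4$.

If the first term of $W$ is maximal, then $\theta_2\ge-(\mu+1/M)\theta_1>-\theta_1/A$. If the third is maximal, then $\theta_2\le-c$ and $\theta_1\le M|\theta_2|\le M\tau$. In the latter case $u(w_2)+\mu u(w_1)$ is at most
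\[
-\tfrac\beta8|\theta_2|+\tfrac\mu3\theta_1^+\ \text{ at $CC$ and $DD$},\qquad
-\tfrac\beta{16}+\tfrac\mu3\ \text{ at $DC$},\qquad
\tfrac\tau3-\tfrac{\mu\beta}{16}\ \text{ at $CD$}.
\]
All three are negative. By \eqref{eq:upper} and (G4), near such a point the third term falls by $c\eta$ in every regular block. The same statements hold with the players exchanged.

\paragraph{Leaving the cooperative region.}
Let $K$ be a Lipschitz constant of $W$ in each level, and put
\[
Y=W+2K\alpha h(Z_1+Z_2),
\]
evaluated at the current tables. By (E1), any fall of $V_i$ beyond one per period is matched by a fall of $Z_i$. So over $t$ periods
\begin{equation}\label{eq:Y}
\Delta Y\le C\alpha ht+K\alpha h\,\Delta(Z_1+Z_2)\le C'\alpha ht .
\end{equation}
We claim that a block starting with $\theta_0/2\le Y\le\theta_0$ has $\Delta Y\le-c\eta$ with probability $1-o(1)$. If $Z>H^2$, this follows from \eqref{eq:Y} and the first claim of Lemma~\ref{lem:regular}. Otherwise $W=Y-o(1)$, and the levels move by $o(1)$. The term of $W$ that is maximal at the end was then within $o(1)$ of maximal at the start. It falls by $c\eta$ after the burn-in, by Proposition~\ref{prop:rise} or the preceding paragraph. The burn-in and the final spans add only $o(\eta)$. This proves the claim.

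Together with \eqref{eq:Y}, the claim shows that $e^{c'Y/\eta}$ is a supermartingale along blocks in this range, for a small $c'>0$. So an excursion above $\theta_0/2$ passes $\theta_0$ with probability at most $e^{-c_1/\eta}$, where $c_1>0$ does not depend on $\eps$.

\paragraph{Entering the cooperative region.}
We show that from any tables, $\{Y\le\theta_0/2\}$ is reached within $C/\eta$ blocks with probability at least $e^{-o(1/\eta)}$. By Lemma~\ref{lem:regular}, $O(\log(1/h))$ blocks, each successful with probability $1-o(1)$, bring $Z$ below $\Lambda^3/\eps$. At a point with $W\ge\theta_0/4$ and, say, $\theta_1\ge\theta_2$, proceed as follows.
\begin{itemize}
\item If $W=\theta_1$ and $\theta_2>\theta_0/(8A)$, install AC for both players, with $N=\eps^{-2}$.
\item If $W=\theta_1$ and $\theta_2\le\theta_0/(8A)$, install TFT for player 1 with $N=\eps^{-2}$, and then reduce $Z_2$ to $O(\Lambda)$.
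\item If $W>\theta_1$, do nothing.
\end{itemize}
The first two options give a lock with spreads below $b/2$, and have probability at least $\exp(-\eps^{-3})=e^{-o(1/\eta)}$. Require the following blocks to be regular. By Lemma~\ref{lem:lock}, the lock persists while the levels stay in a fixed neighbourhood of the point. There, each term of $W$ that is maximal at the point falls by $c\eta$ per block. For the first two terms this is Lemma~\ref{lem:lock}(b) and (G3). For the last two it was shown above.

By compactness, the size of the neighbourhood and $c$ can be chosen uniformly. So a bounded number of such stages, of $O(1/\eta)$ blocks each, brings $W$ below $\theta_0/4$, with $Y-W=o(1)$. Regularity of these blocks has probability $(1-o(1))^{C/\eta}=e^{-o(1/\eta)}$.

\paragraph{Conclusion of the proof.}
Divide time into epochs of $B=e^{c_1/(2\eta)}$ blocks. In each epoch, with conditional probability $1-o(1)$, the process enters $\{Y\le\theta_0/2\}$ within $\sqrt B$ blocks and then keeps $Y\le\theta_0$. By the strong law for bounded martingale differences, almost surely all but a limiting fraction $o(1)$ of blocks start with $|\theta_1|,|\theta_2|\le\theta_0$.

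By (E1) and Lemma~\ref{lem:regular}, the conditional expectation of $Z$ after a block is at most $Z/2+2H$. Since $Z\le1/(\alpha h)$, the same strong law bounds its long-run average at block starts by $4H$. So almost surely all but a fraction $o(1)$ of blocks also start with $Z\le H^2$ and are regular.

In such a block, $u(w_1)+u(w_2)$ is at most $\theta_0$ at $CC$ and at most $-\beta p/8$ at the other three outcomes. If $N$ of its periods are not $CC$, then \eqref{eq:upper} gives
\[
\Delta(V_1+V_2)\le\theta_0H-\frac{\beta p}8N+o(H).
\]
In any other block, $\Delta(V_1+V_2)\le2H$. The heights are bounded, so their average change per block tends to zero. Therefore, almost surely,
\[
\limsup_{n\to\infty}\big(1-O_n(CC)\big)\le\frac{8\theta_0}{\beta p}+o(1)\le\frac{9C_0}{\beta p}\,\rho
\]
for small $\eps$. The last constant does not depend on $\rho$. \qed

\section{Proof of Proposition~\ref{prop:eq}}\label{app:eq}

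For fixed $\rho$, the normalised discounted payoffs of an $\eps$-greedy profile converge, as $\delta\to1$ and $\eps\to0$, to its stationary payoffs without exploration. The limit of the stationary law as $\rho\to0$ was described in the proof of Lemma~\ref{lem:drift}. A non-cooperative profile puts limiting mass at least $1/4$ outside $CC$, so it plays $CC$ with frequency below $4/5$.

A cooperative profile gives each player a limiting payoff of $R$. Both of its strategies are non-blocking. They are not both TFT, since that profile fixes $DD$. By the cases in the proof of Lemma~\ref{lem:drift}(c), one player obtains a limiting payoff of at least $(T+P)/2>R$ by deviating to AD. So no cooperative profile is an equilibrium. \qed

\end{document}
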